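# MEV Redistribution Across Blocks: The Cost of Anonymous Arbitrageurs in CFMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Auctions such as RediSwap let a constant function market maker (CFMM) sell its arbitrage opportunity and refund the loss-versus-rebalancing (LVR) to liquidity providers (LPs). RediSwap is truthful within one block. However, the winning report also sets the state from which the next block starts, and its author may bid again.

We study truthfulness across blocks, for arbitrageurs whose own price beliefs are martingales and whose rivals may report anything. We prove that exact truthfulness rules out LVR refunds when arbitrageurs are anonymous, in the following sense. Take any truthful mechanism that has bounded trades, is individually rational in each block, and leaves the pool price within the range of the reports. Whenever the reports are unanimous in each of two consecutive blocks, LPs lose at least the full LVR of the price move, however many arbitrageurs compete. The ordinary CFMM attains this bound. The bound is stable under small disagreement. It also holds in expectation, up to boundary terms, for pools that follow prices with a lag.

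One registered identity removes the obstruction. Suppose that prices lie in a bounded range, one arbitrageur is confined to a reserved seat, and at least two others take part. We give a mechanism that is truthful across blocks, runs no deficit, and refunds at least the LVR measured at the median report. With only two arbitrageurs, an exact full refund is impossible under the same requirements, even if both are registered.

**Keywords:** Decentralized Finance, MEV Redistribution, Dynamic Mechanism Design

## 1 Introduction

A CFMM quotes prices from its reserves. When the external price moves, an arbitrageur trades against the stale quote at the expense of the LPs. This cost is the LVR [11], a major form of maximal extractable value (MEV).

Zhang, Yang, and Zhang [18] proposed RediSwap to return this value. Arbitrageurs report their beliefs about the external price. The one who values the rebalancing trade most moves the pool to her reported price, and pays the second-highest value to the LPs. Truthful reporting is a dominant strategy, so arbitrageurs need no sophistication. If their beliefs agree, the whole LVR is refunded.

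This guarantee treats the pool's initial state as given. In a running pool, that state was chosen by the previous winner. An arbitrageur who expects to bid again should therefore ask how her report changes tomorrow's auction. Chan, Wu, and Shi [4] list such cross-block strategies as an open direction in mechanism design for automated market makers (AMMs).

### 1.1 This Work

We ask whether a pool can refund LVR while keeping truthful reporting optimal over many blocks. We allow the mechanism to depend on the entire history of reports.

The answer depends on what an arbitrageur can foresee. Someone who knows tomorrow's price can profit from waiting even in an ordinary CFMM. We therefore require her own belief to be a martingale, as any Bayesian forecast is. As in dominant-strategy analysis, we place no restriction on her rivals' reports.

Under this definition, the ordinary CFMM is truthful and refunds nothing, while RediSwap refunds LVR and is not truthful. We show that this conflict is unavoidable when a mechanism cannot tell who submitted which report. We then show how to resolve it with a single identified participant.

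### 1.2 Our Contributions

In Section 5, we determine how a report can affect the future in an anonymous truthful mechanism. It can only give each later seat a forward trade whose size and price do not depend on any later report (Lemma 2). Later competition therefore cannot bid away the value of that trade.

This yields our main result, Theorem 1. If the mechanism is also individually rational and keeps the pool price within the range of the reports, then a move from one unanimous price to another costs LPs at least its full LVR. Adjusting the pool gradually does not reduce the expected loss along a martingale price path, apart from boundary terms. The theorem needs no budget balance, symmetry, or continuity of the mechanism.

In Section 6, we reserve one seat for an arbitrageur who may use no other. With at least two further arbitrageurs, our mechanism is truthful even under perfect foresight. It refunds at least the LVR measured at every price between the second-lowest and second-highest reports (Theorem 2). The other arbitrageurs stay anonymous and gain nothing from extra reports. Theorem 3 shows that two arbitrageurs in total do not suffice for an exact full refund without deficits.

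## 2 Related Work

**Truthful AMM mechanisms.** The closest work is RediSwap [18], from which we take the model of arbitrageurs and the potential function $\phi$. Chan, Wu, and Shi [4] obtain incentive compatibility under fair sequencing. Otter [15] obtains it under censorship resilience by redistributing surplus. Further characterizations appear in [8, 17]. To our knowledge, the incentive guarantees in this line concern a single batch. Theorem 1 is similar in spirit to the zero-revenue theorem of Chung and Shi [5] for transaction fees. Their obstruction is collusion, whereas ours is one bidder returning later.

**Other LVR mitigation solutions.** LVR can be reduced by batching [3], by rebates from block producers [10], or by exposing only part of the reserves [7]. These designs do not aim at our notion of truthfulness. Ex-ante auctions [1] charge a fee before the price is known. They are not individually rational block by block, so Theorem 1 does not cover them.

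**Dynamic and two-sided mechanism design.** Classical dynamic mechanisms [2, 14] use persistent identities and a known process for types. Our negative result concerns mechanisms that have neither. Our positive result combines two known ideas. One is making a bidder's future terms independent of her own bids, as Kanoria and Nazerzadeh [6] do for reserve prices. The other is McAfee's trade reduction [9]. The additional difficulty here is that the pool's inventory must carry over and its reserves must be protected. The proof of Theorem 3 uses an alternating sum in the manner of Walker [16] and a bilateral-trade deficit in the manner of Myerson and Satterthwaite [13].

## 3 Model

### 3.1 The Basic Model

**CFMM pool.** The pool holds $x$ units of a risky asset and $y$ units of a numéraire. Its curve $y=F(x)$ is decreasing, differentiable, and strictly convex. Prices lie in a bounded open interval $I$, and every price in the closure of $I$ is the spot price of some state. The initial state lies on the curve, with spot price in $I$.

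Let $z(p)=(x^*(p),y^*(p))$ be the state with spot price $p$. The function $x^*$ is continuous and strictly decreasing. Write $\omega$ for its modulus of continuity and $W=\sup_I x^*-\inf_I x^*$ for its range.

The value function $\Phi(p)=p\,x^*(p)+y^*(p)$ satisfies $\Phi'=x^*$. The arbitrage value of a state $z=(x,y)$ on the curve, at price $v$, is
$$\phi(z,v)=vx+y-\Phi(v)\ge 0 .$$
The LVR of a move from $p$ to $p'$ is
$$\mathsf{LVR}(p,p')=\phi(z(p),p')=\Phi(p)+(p'-p)\,x^*(p)-\Phi(p'). \tag{1}$$

**Arbitrageurs.** An arbitrageur with belief $v$ who receives $a$ units of the risky asset and pays $m$ has utility $va-m$. Both $a$ and $m$ may be negative. She is risk neutral, has enough capital, and adds utilities over blocks.

**Users.** Our negative results use only blocks without user orders, so they hold however such orders are treated. We return to users in Section 6.2.

### 3.2 Multi-Block Mechanisms

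In block $t=1,2,\dots$, the mechanism receives a *profile* $\mathbf q_t\in I^{n_t}$, with one report in each of $n_t$ numbered *seats*. A profile is *unanimous at $p$* if all its entries equal $p$. A *history* is a sequence $h=(\mathbf q_1,\dots,\mathbf q_t)$.

**Definition 1 (Mechanism).** A mechanism assigns to each history $h$, and each seat $i$ of its last block, a trade $a_i(h)$ and a payment $m_i(h)$. Trades satisfy $|a_i|\le Q$ for some constant $Q$, which may be arbitrarily large. The pool's holding evolves as $x_t=x_{t-1}-\sum_i a_i(h)$.

We write $u_{i,t}=q_{i,t}a_i-m_i$ for the utility of seat $i$ at its reported belief, and $R_t=\sum_i u_{i,t}$. If block $t$ is unanimous at $p$, then $R_t$ is exactly the LPs' loss relative to making the same trade at price $p$, net of any refund.

### 3.3 Desired Properties

A *scenario* for one arbitrageur consists of:

- a finite horizon and the number of seats in each block;
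- a fixed set of blocks in which she takes part, and her seat in each;
- a finitely supported random sequence of her beliefs $v_t$ and the other seats' reports, such that $(v_t)$ is a martingale with respect to this sequence.

A strategy chooses her report in block $t$ as a function of the sequence up to and including block $t$.

**Definition 2 (Truthful across blocks).** A mechanism is *truthful* for a class of scenarios if, in each of them, always reporting $v_t$ maximizes her expected total utility. It is *anonymously truthful* if it is truthful for all scenarios.

Anonymous truthfulness is the relevant notion when the mechanism cannot link a seat in one block to a seat in another. It considers only one report per arbitrageur per block. In contrast, a seat is *reserved* if one registered arbitrageur holds it in every block up to the horizon and holds no other seat.

**Definition 3 (Individually rational).** A mechanism is *individually rational* (IR) if $u_{i,t}\ge0$ at every history.

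A pool that never trades has no LVR, so we also ask the pool to follow prices.

**Definition 4 (Tracking).** A mechanism *tracks with errors* $\epsilon_1,\epsilon_2,\ldots\ge0$ if the following holds for all $t\ge k\ge1$. Whenever all reports in blocks $t-k+1,\dots,t$ lie in $[\ell,\ell']$,
$$x^*(\ell')-\epsilon_k\le x_t\le x^*(\ell)+\epsilon_k .$$
It is *prompt* if this holds with every $\epsilon_k=0$.

RediSwap is prompt. A pool that closes a fraction $\lambda$ of the gap between its holding and a reported target in each block has $\epsilon_k=W(1-\lambda)^k$.

**Definition 5 (Solvent).** For a prompt mechanism, let $z_t=(x_t,F(x_t))$. The *refund* to LPs is the money left after restoring the curve:
$$\rho_t=\sum_i m_i-\big(F(x_t)-F(x_{t-1})\big).$$
The mechanism is *solvent* if $\rho_t\ge0$ at every history.

If block $t$ is unanimous at $p$, a prompt mechanism satisfies
$$R_t+\rho_t=\phi(z_{t-1},p). \tag{2}$$

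## 4 Strawman Designs

The *ordinary CFMM* serves the seats in order. Each seat trades along the curve until the spot price equals its report.

**Proposition 1.** *The ordinary CFMM is anonymously truthful, IR, prompt, and solvent. Its refund is always zero.*

All proofs are in Appendix A. The intuition is that a mispricing which an arbitrageur leaves for herself is worth as much tomorrow, in expectation, as it costs her today.

The second strawman runs RediSwap in every block. It is not truthful, even if all seats are reserved.

**Example 1.** Take the curve $xy=400$ and initial state $(4,100)$, so $\phi((x,y),v)=vx+y-40\sqrt v$. In block 1, Alice's belief is $4$ and her rival reports the spot price $25$. In block 2, with probability $3/8$ both have belief $9$, and Alice earns nothing. With probability $5/8$, her belief is $1$ and her rival reports $4$. Her belief is a martingale.

| Alice's first report | State after block 1 | Utility in block 1 | Utility in block 2 if her belief falls | Expected total |
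|---|---|---|---|---|
| $4$ (truthful) | $(10,40)$ | $36$ | $10-0=10$ | $42.25$ |
| $6.25$ | $(8,50)$ | $34$ | $18-2=16$ | $44$ |

Alice gains by leaving the pool where her next advantage is worth more.

## 5 Anonymous Arbitrageurs Keep the LVR

Throughout this section, we fix the numbers of seats $n_t\le n$.

### 5.1 How a Report Can Affect the Future

Call a pair $(\alpha,\beta)$ of functions of reports a *forward curve* if the following holds. Whenever one report moves from $q$ to $q'$ with the others fixed, $\alpha$ has bounded variation along the move and
$$\beta(q')-\beta(q)=q\,\big(\alpha(q')-\alpha(q)\big)+\int_q^{q'}\big(\alpha(q')-\alpha(\ell)\big)\,d\ell . \tag{3}$$

Informally, $d\beta=q\,d\alpha$. The pair describes a purchase of $\alpha$ units for $\beta$, with each marginal unit priced at the report that created it. Forward curves are closed under sums and under adding constants to either function.

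Fix blocks $t<s$, a seat $i$ in block $t$, and a seat $j$ in block $s$. Fix all reports in blocks $1,\dots,t$ except $q=q_{i,t}$. A *future* $f$ is a choice of profiles for blocks $t+1,\dots,s$. Let $v(f)=q_{j,s}$, and let $U(q,f)$ be the resulting utility $u_{j,s}$.

**Lemma 1.** *Suppose the mechanism is truthful for an arbitrageur who holds only seat $i$ in block $t$, and for one who holds that seat and seat $j$ in block $s$. Then there are a function $w$ and a forward curve $(\alpha,\beta)$ such that, for all $q$ and $f$,*
$$U(q,f)=w(f)+v(f)\,\alpha(q)-\beta(q).$$

The key point is that $\alpha$ and $\beta$ do not depend on the future. To see why, take one future in which her belief rises and one in which it falls. The martingale condition makes their probabilities affine in her current belief, so the two visits form a single-parameter problem. Myerson's payment identity then ties the effect of her report on one future to its effect on the other. Any rising future can be paired with any falling one, so all these effects come from a single curve.

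**Lemma 2.** *In an anonymously truthful mechanism, there are functions $w_{j,s}$ and forward curves $(\alpha^j_{t,s},\beta^j_{t,s})$ such that, at every history,*
$$u_{j,s}=w_{j,s}(\mathbf q_s)+\sum_{t<s}\Big(q_{j,s}\,\alpha^j_{t,s}(\mathbf q_t)-\beta^j_{t,s}(\mathbf q_t)\Big). \tag{4}$$
*Each $w_{j,s}$ is convex and $Q$-Lipschitz in $q_{j,s}$, and any two values of $\alpha^j_{t,s}$ differ by at most $2Q$.*

Competition in block $s$ enters only through $w_{j,s}$, which does not depend on the history. In particular, it does not depend on how stale the pool's price is.

### 5.2 LPs' Loss Is at Least the LVR

**Theorem 1.** *Consider an anonymously truthful, IR mechanism with at most $n$ seats per block.*

*(a) Suppose it is prompt. Take any history and two consecutive blocks $t,t+1$, with lowest reports $p$ and $p'$. If the reports within each of these blocks differ by at most $\eta$, then*
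$$R_{t+1}\ \ge\ \mathsf{LVR}(p,p')-2nQ\eta-\big(|p'-p|+n\eta\big)\,\omega(\eta).$$
*In particular, if both blocks are unanimous, then $R_{t+1}\ge\mathsf{LVR}(p,p')$ and $\rho_{t+1}\le0$.*

*(b) Suppose it tracks with errors $(\epsilon_k)$. Let $p_1,\dots,p_N$ be a finitely supported martingale in $I$, and let each block $t$ be unanimous at $p_t$. Then*
$$\mathbb E\sum_{t=1}^N R_t\ \ge\ \sum_{r=1}^{N-1}\mathbb E\Big[\mathsf{LVR}(p_r,p_{r+1})-(2n+1)(\epsilon_r+\epsilon_{N-r})\,|p_{r+1}-p_r|\Big].$$

By Proposition 1 and (2), the ordinary CFMM attains the bound for unanimous blocks.

If $\epsilon_k\to0$, the correction in (b) is a boundary effect. Take any fixed martingale and extend it by $k$ blocks of constant price at each end. The correction then tends to zero as $k\to\infty$.

The proof rests on one observation. A pool that follows prices must eventually undo whatever an old report did to its inventory. The forward trades created by that report must therefore add up to the change in inventory. By (3), they are priced along the pool's own curve. Together, the later seats thus inherit the ordinary arbitrage trade, and IR prevents the mechanism from charging them for it.

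**Remark.** The theorem does not rely on large disagreement. For any $\theta>\eta$ (any $\theta>0$ in part (b)), the proof uses the hypotheses only on profiles whose entries differ by less than $\theta$. It also applies to the expected outcomes of a randomized mechanism, since the deviations it uses do not depend on the mechanism's coins.

Two consequences follow. The first concerns Sybil attacks, in which one arbitrageur submits several reports.

**Corollary 1.** *Suppose a mechanism accepts any number of reports, at least two, in each block and gives equal utility to equal reports. If it is anonymously truthful, IR, prompt, and solvent, then at some history an arbitrageur gains by submitting her report twice.*

The second says that manipulation gains cannot be made arbitrarily small while the refund and the bound on trades stay fixed.

**Corollary 2.** *Fix $n$, $Q$, prices $p,p'$, and $\delta>0$. There is $\varepsilon>0$ with the following property. Take any IR, prompt, solvent mechanism with $n$ seats and trades bounded by $Q$. If it refunds at least $\delta$ in block 2 after unanimous reports $p$ and then $p'$, then misreporting gains more than $\varepsilon$ in some scenario of at most two blocks.*

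## 6 Our Mechanism

Theorem 1 uses the possibility that the arbitrageur who sets the state later occupies a seat that profits from it. We now separate these two roles.

### 6.1 Mechanism Description

Seat 1 is reserved for an arbitrageur called the *anchor*. At least two other arbitrageurs take part in each block.

Rank the reports from highest to lowest, with lower seat numbers ranked higher in ties. Let $H$ and $L$ be the first and last seats in this ranking. Let $q^+$ be the second-highest report and $q^-$ the second-lowest. Let $\mu$ be the point closest to the anchor's report $q_1$ in the interval spanned by the other reports. Set
$$d=x_{t-1}-x^*(\mu).$$

- **Crossing rule.** Seat $H$ buys $b$ units at price $q^+$, and seat $L$ sells $c$ units at price $q^-$, where
$$(b,c)=\begin{cases}(2W+d,\ 2W)&\text{if } H\ne1,\\ (2W,\ 2W-d)&\text{if } H=1.\end{cases}$$
The pool supplies the difference $d$.
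- **Anchor rule.** The anchor then trades along the curve from $z(\mu)$ to $z(q_1)$. She receives $x^*(\mu)-x^*(q_1)$ and pays $y^*(q_1)-y^*(\mu)$.
- **Refund rule.** The pool ends at $z(q_1)$, and all remaining numéraire goes to the LPs.

Only the anchor's report determines the next state. The state enters the next block only through $d$, and $d$ never enters the anchor's trade. The baseline volume $2W$ allows either $H$ or $L$ to absorb $d$, whatever its sign. The anchor rule makes the anchor pay for any move beyond the other reports.

**Example 2.** Take $xy=400$, state $(4,100)$, and $I=(1,100)$, so $W=18$. The anchor reports $16$, and the others report $6.25$ and $4$. Then $\mu=q^+=q^-=6.25$ and $d=-4$.

The anchor buys $36$ units and the lowest seat sells $40$, both at price $6.25$. The pool pays $25$ for four units that would cost it $50$ along the curve, so the refund is $25$. This equals RediSwap's refund on the same input. Finally, the anchor moves the pool from $(8,50)$ to $(5,80)$.

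### 6.2 Analysis of Our Mechanism

**Theorem 2.** *Suppose the anchor holds only seat 1 and at least two other arbitrageurs take part in every block. The mechanism is IR, prompt, and solvent, and its trades are bounded by $3W$. Moreover:*

1. *For every sequence of her own beliefs and of the others' reports, each arbitrageur maximizes her total utility by submitting one truthful report in each block she attends. This holds even if she knows both sequences in advance. For arbitrageurs other than the anchor, it holds even if she may submit several reports per block.*
2. *For all reports, $\rho_t\ge\phi(z_{t-1},p)$ for every $p\in[q^-,q^+]$. In a unanimous block, the refund is the entire arbitrage value.*

When all reports lie on one side of the spot price, RediSwap refunds $\phi(z_{t-1},q^+)$ or $\phi(z_{t-1},q^-)$. From the same state, our refund is then at least as large. Part 2 holds whatever the anchor reports, so the pool's reserves do not depend on her honesty.

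**Remark.** A given set of user orders can be handled as in RediSwap, with one second-price auction per order. These auctions leave the pool state unchanged, and their payoffs do not depend on it. A single truthful report is optimal in each, so part 1 continues to hold. Fake user orders are outside our model.

Our mechanism needs three arbitrageurs, and this number cannot be lowered to two.

**Theorem 3.** *Suppose there are exactly two seats, both reserved. No Borel measurable mechanism is truthful, IR, prompt, and solvent, and refunds the entire arbitrage value in every unanimous block.*

## 7 Conclusion, Discussion, and Future Works

Within one block, two arbitrageurs who agree on the price are enough to return the whole LVR truthfully. Across blocks, no number of anonymous arbitrageurs who agree on the price lets a truthful, IR, prompt mechanism return any of it. One reserved seat and two other arbitrageurs restore the full refund.

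**Implementation considerations.** The anchor's exclusivity must be enforced outside the mechanism. The crossing rule also moves a volume comparable to the pool's whole trading range in every block. We do not know how far this volume can be reduced.

**Future directions.** Corollary 2 gives no explicit rate, and the best trade-off among refunds, manipulation gains, and trade size is open. Theorem 1 allows rivals' future reports to be correlated arbitrarily with an arbitrageur's belief. A known model of those reports may permit positive results. It would also be useful to extend the analysis to budget-constrained traders, as in [4, 15].

## A Missing Proofs

We use the following standard form of Myerson's lemma [12].

**Fact 1.** *Suppose that, for every $v$ in an interval, $v\,a(q)-m(q)$ is maximized over $q$ in that interval at $q=v$. Then $a$ is nondecreasing. The function $u(v)=v\,a(v)-m(v)$ is convex, $a(v)$ is a subgradient at $v$, and $u(v')-u(v)=\int_v^{v'}a$.*

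In Sections A.2 to A.4, fix $\theta\in(0,\infty]$ and let "profile" mean one whose entries differ by less than $\theta$. These profiles form an open convex set. Hence any two are joined, within the set, by finitely many moves of one report at a time. Taking $\theta=\infty$ gives the statements as written.

### A.1 Proof of Proposition 1

A seat that inherits state $z$, has belief $v$, and reports $q$ obtains $\phi(z,v)-\phi(z(q),v)$. This gives IR. Promptness and the zero refund are immediate.

List all seats of all blocks in order of execution. An arbitrageur's report $q_t$ enters her total utility through the term $-\phi(z(q_t),v_t)$. Unless she also holds the very next seat, it enters nowhere else, and $q_t=v_t$ maximizes this term.

If she does hold the next seat, that seat lies in block $t+1$, and her report also enters through $\phi(z(q_t),v_{t+1})$. The two terms sum to
$$(v_{t+1}-v_t)\,x^*(q_t)+\Phi(v_t)-\Phi(v_{t+1}).$$
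By the martingale property, the expectation does not depend on her strategy. ∎

### A.2 Proof of Lemma 1

Let $J$ be the open interval of admissible reports $q$. Let $a(q)$ and $m(q)$ be the trade and payment of seat $i$ in block $t$. Fact 1 applies to $(a,m)$, by truthfulness for an arbitrageur who holds only this seat.

**First step: two futures.** Take futures $f^-,f^+$ with $v^-=v(f^-)<v^+=v(f^+)$, and set
$$\sigma(q)=\frac{U(q,f^+)-U(q,f^-)}{v^+-v^-}.$$

For $v\in J\cap[v^-,v^+]$, consider the following scenario. The arbitrageur's belief equals $v$ through block $t$. With probability $(v-v^-)/(v^+-v^-)$, it then becomes $v^+$ and the other reports follow $f^+$. Otherwise it becomes $v^-$ and they follow $f^-$. Her belief is a martingale.

If she reports $q$ in block $t$ and the truth in block $s$, her expected utility is
$$v\,a(q)-m(q)+U(q,f^-)+(v-v^-)\,\sigma(q).$$
This is affine in $v$ with slope $a(q)+\sigma(q)$, and it is maximized at $q=v$. Fact 1 shows that $a+\sigma$ is nondecreasing, so $\sigma$ has locally bounded variation on $J\cap[v^-,v^+]$.

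Subtracting the two integral identities from Fact 1 shows that $U(q,f^-)+(q-v^-)\sigma(q)$ is an indefinite integral of $\sigma$. Together with the definition of $\sigma$, this gives
$$U(q,f^\pm)=C+(v^\pm-q)\,\sigma(q)+\int^q\sigma\qquad\text{on }J\cap[v^-,v^+], \tag{5}$$
for a constant $C$.

**Second step: all pairs give the same curve.** Call $J\cap(v^-,v^+)$ the interval of the pair $(f^-,f^+)$. Suppose two pairs share their lower future or their upper future, and call the shared future $f$. Let $\tau$ be the difference of their functions $\sigma$. By (5),
$$(v(f)-q)\,\tau(q)+\int^q\tau$$
is constant on the intersection of their intervals. There $q\ne v(f)$, so $\tau$ is continuous and hence continuously differentiable. Differentiating gives $(v(f)-q)\tau'(q)=0$, so $\tau$ is constant.

Now take any two pairs $(f^-,f^+)$ and $(g^-,g^+)$ whose intervals overlap. The pair $(f^-,g^+)$ shares a future with each, and its interval contains the overlap. So the two original functions $\sigma$ differ by a constant on the overlap.

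Since $v(f)$ takes every value in the open interval $I$, each compact subinterval of $J$ lies in the interval of some pair. Hence there is a function $\alpha$ on $J$, of locally bounded variation, that differs from each $\sigma$ by a constant on that pair's interval.

**Third step: conclusion.** Fix $q_0\in J$ and put $\beta(q)=q\,\alpha(q)-\int_{q_0}^q\alpha$. Then $(\alpha,\beta)$ satisfies (3). For a future $f$, let
$$D(q)=U(q,f)-(v(f)-q)\,\alpha(q)-\int_{q_0}^q\alpha=U(q,f)-v(f)\alpha(q)+\beta(q).$$

Adding a constant to $\sigma$ changes the right side of (5) by an amount independent of $q$. Using $f$ as a lower future therefore shows that $D$ is constant on the part of $J$ above $v(f)$. Using it as an upper future gives the same below $v(f)$.

If $v(f)\in J$, then (5) also holds at this endpoint, and $\sigma$ is bounded near it. So $U(\cdot,f)$ is continuous at $v(f)$. Since $\alpha$ is locally bounded, $D$ is continuous there too. Thus $D$ is constant on $J$, and we call its value $w(f)$. ∎

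### A.3 Proof of Lemma 2

Fix a reference profile for each block. Let $w_{j,s}(\mathbf q_s)$ be the value of $u_{j,s}$ when all earlier blocks have their reference profiles.

Starting from any history, replace $\mathbf q_1,\mathbf q_2,\dots,\mathbf q_{s-1}$ by the reference profiles, in this order and one report at a time. By Lemma 1, replacing $\mathbf q_t$ changes $u_{j,s}$ by an affine function of $q_{j,s}$ whose coefficients depend only on blocks $1,\dots,t$. The earlier blocks have already been replaced, so the coefficients depend only on $\mathbf q_t$. This proves (4).

Next, move one report of block $t$ and compare (4) with Lemma 1. Both give the change in $u_{j,s}$ as an affine function of $q_{j,s}\in I$, so the coefficients agree. Hence $(\alpha^j_{t,s},\beta^j_{t,s})$ is a forward curve.

Finally, by Fact 1, $u_{j,s}$ is convex and $Q$-Lipschitz in $q_{j,s}$ after every history. In particular this holds for $w_{j,s}$. A difference of two values of $\alpha^j_{t,s}$ is the slope of a difference of two such functions, so it is at most $2Q$ in absolute value. ∎

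### A.4 Proof of Theorem 1

Let $\alpha_{t,s}$, $\beta_{t,s}$, and $w_s$ be the sums over $j$ of the functions in Lemma 2. For $1\le r<N$ and a history $h$ of length $r$, define
$$A_r(h)=\sum_{t\le r<s\le N}\alpha_{t,s}(\mathbf q_t),\qquad B_r(h)=\sum_{t\le r<s\le N}\beta_{t,s}(\mathbf q_t).$$
For any function $G$ of reports, write $\bar G(p)$ for its value when all reports equal $p$. The *oscillation* of a function is its supremum minus its infimum.

The first lemma says that the forward trades add up to the pool's inventory.

**Lemma 3.** *There is a constant $c_r$ such that $|A_r(h)+c_r-x_r(h)|\le\epsilon_{N-r}$ for all $h$.*

*Proof.* Let $\kappa_{j,s}(\mathbf q_s)$ be the length of the subdifferential of $w_{j,s}$ in its $j$-th coordinate. Take an interval $[\ell,\ell']\subset I$ of length $\delta\in(0,\theta)$, and a grid with $k$ points per axis in $[\ell,\ell']^{n_s}$. Along each grid line in direction $j$, the values of $\kappa_{j,s}$ sum to at most $2Q$. By averaging, some grid point has $\sum_j\kappa_{j,s}\le2nQ/k$. Choose such a profile $\mathbf q_s$ for each $s=r+1,\dots,N$, and append these same profiles to every $h$.

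By Fact 1 and (4), the trade of seat $j$ in block $s$ equals $\sum_{t<s}\alpha^j_{t,s}(\mathbf q_t)$ plus a subgradient of $w_{j,s}$ at $\mathbf q_s$. Terms with $t>r$ do not depend on $h$. Summing over seats and blocks shows that
$$x_N-\big(x_r(h)-A_r(h)\big)$$
has oscillation at most $2NnQ/k$ over $h$.

By tracking, $x_N$ has oscillation at most $\omega(\delta)+2\epsilon_{N-r}$ over $h$. Letting $k\to\infty$ and $\delta\to0$ shows that $x_r-A_r$ has oscillation at most $2\epsilon_{N-r}$. Take $c_r$ halfway between its infimum and supremum. ∎

The second lemma says that such forward trades are priced along the pool's curve.

**Lemma 4.** *Let $(A,B)$ be a finite sum of forward curves $(A^t,B^t)$, each depending on the profile of a different block. Suppose that*
$$x^*(\ell')-e\le A\le x^*(\ell)+e$$
*whenever all reports lie in $[\ell,\ell']$. Then $\Gamma(p)=p\bar A(p)-\bar B(p)$ satisfies*
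$$\big|\Gamma(p')-\Gamma(p)-\Phi(p')+\Phi(p)\big|\le(2n+1)\,e\,|p'-p| .$$

*Proof.* Take $\ell<\ell'=\ell+\delta$ with $\delta<\theta$, and raise all reports from $\ell$ to $\ell'$ one at a time. By (3), a move in block $t$ changes $B-\ell A$ by at most $\delta$ times the oscillation of $A^t$ on $[\ell,\ell']^{n_t}$.

The functions $A^t$ depend on disjoint sets of variables. Their oscillations therefore add up to that of $A$, which is at most $\omega(\delta)+2e$. Each block has at most $n$ seats, so $B-\ell A$ changes by at most $n\delta(\omega(\delta)+2e)$ in total.

Now
$$\Gamma(\ell')-\Gamma(\ell)=\delta\bar A(\ell')-\Big[\big(\bar B(\ell')-\ell\bar A(\ell')\big)-\big(\bar B(\ell)-\ell\bar A(\ell)\big)\Big],$$
and $|\bar A(\ell')-x^*(\ell')|\le e$. Hence
$$\big|\Gamma(\ell')-\Gamma(\ell)-\delta\,x^*(\ell')\big|\le\delta\big((2n+1)e+n\,\omega(\delta)\big).$$
Sum this over a uniform partition of the interval between $p$ and $p'$, let $\delta\to0$, and use $\Phi'=x^*$. ∎

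**Proof of part (a).** Let $\mathbf q$ and $\mathbf v$ be the profiles of blocks $t$ and $t+1$, and keep the earlier blocks fixed. Apply Lemma 3 with $r=t$ and $N=t+1$. After adding a constant, $\alpha=\alpha_{t,t+1}$ equals $x_t$ as a function of the profile of block $t$. Put $\beta=\beta_{t,t+1}$ and $G=p'\alpha-\beta$.

Lemma 4 applies to $(\alpha,\beta)$ with $e=0$. With (1), it gives
$$\bar G(p)-\bar G(p')=(p'-p)\,x^*(p)+\Gamma(p)-\Gamma(p')=\mathsf{LVR}(p,p').$$

Move from the unanimous profile at $p$ to $\mathbf q$, one report at a time. Along the way, $\alpha$ stays in an interval of length at most $\omega(\eta)$. By (3), $\beta-p\alpha$ changes by at most $n\eta\,\omega(\eta)$. Therefore
$$|G(\mathbf q)-\bar G(p)|\le\big(|p'-p|+n\eta\big)\,\omega(\eta).$$

Finally, compare the actual history with the one in which block $t$ is unanimous at $p'$ and block $t+1$ still has profile $\mathbf v$. By IR, total utility in block $t+1$ of the latter is nonnegative. So (4) gives
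$$R_{t+1}\ge G(\mathbf q)-\bar G(p')+\sum_j(v_j-p')\big(\alpha^j_{t,t+1}(\mathbf q)-\bar\alpha^j_{t,t+1}(p')\big).$$
The last sum is at least $-2nQ\eta$ by Lemma 2. Combining the three displays proves the bound. The claim about $\rho_{t+1}$ follows from (2). ∎

**Proof of part (b).** Let $\gamma_{t,s}(p)=p\,\bar\alpha_{t,s}(p)-\bar\beta_{t,s}(p)$. Applying IR to the history in which every report in every block equals $p$ gives
$$\bar w_s(p)\ge-\sum_{t<s}\gamma_{t,s}(p).$$

Along the given price path, (4) reads
$$R_s=\bar w_s(p_s)+\sum_{t<s}\big(p_s\,\bar\alpha_{t,s}(p_t)-\bar\beta_{t,s}(p_t)\big).$$
Since $\mathbb E[p_s\mid p_t]=p_t$, it follows that
$$\mathbb E R_s\ge\sum_{t<s}\mathbb E\big[\gamma_{t,s}(p_t)-\gamma_{t,s}(p_s)\big].$$

Telescope each difference over $r=t,\dots,s-1$, and sum over $s\le N$. This gives
$$\mathbb E\sum_{s\le N}R_s\ge\sum_{r=1}^{N-1}\mathbb E\big[\Gamma_r(p_r)-\Gamma_r(p_{r+1})\big],\qquad \Gamma_r(p)=p\,\bar A_r(p)-\bar B_r(p).$$

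Replacing $A_r$ by $A_r+c_r$ adds $c_rp$ to $\Gamma_r(p)$, which does not change these expectations. By Lemma 3 and tracking, the pair $(A_r+c_r,B_r)$ satisfies the hypothesis of Lemma 4 with $e=\epsilon_r+\epsilon_{N-r}$. So the $r$-th term is at least
$$\mathbb E\big[\Phi(p_r)-\Phi(p_{r+1})-(2n+1)(\epsilon_r+\epsilon_{N-r})\,|p_{r+1}-p_r|\big].$$
By (1) and the martingale property, $\mathbb E[\Phi(p_r)-\Phi(p_{r+1})]=\mathbb E\,\mathsf{LVR}(p_r,p_{r+1})$. ∎

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let block 1 be unanimous at $p$. Let block 2 have $k\ge2$ reports, all equal to some $p'\ne p$. Put $\Lambda=\mathsf{LVR}(p,p')>0$.

Theorem 1(a) gives $R_2\ge\Lambda$, while solvency and (2) give $R_2\le\Lambda$. So each report earns $\Lambda/k$. An arbitrageur who duplicates her report earns $2\Lambda/(k+1)>\Lambda/k$. ∎

*Proof of Corollary 2.* Describe the first two blocks of a mechanism by the numbers $(a_i,u_i)$ at all histories. IR, promptness, and solvency give $0\le u_i\le C$, where $C=nQ\sup I+\sup_I y^*-\inf_I y^*$. The mechanisms in question are thus points in a product of copies of $[-Q,Q]\times[0,C]$, which is compact.

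Let $K_\varepsilon$ be the set of points of this product that:

- are prompt;
- satisfy $R_2\le\mathsf{LVR}(p,p')-\delta$ at the given history;
- allow a gain of at most $\varepsilon$ in every scenario of at most two blocks.

Each individual constraint is a weak linear inequality in finitely many coordinates, so $K_\varepsilon$ is closed. If the corollary failed, the nested sets $K_\varepsilon$ would all be nonempty and would have a common point. That point contradicts Theorem 1(a), whose proof for $t=1$ uses only the first two blocks. ∎

### A.6 Proof of Theorem 2

**Feasibility and refund.** The pool ends at $z(q_1)$, so the mechanism is prompt and $|d|\le W$ in every block. Hence $b,c\in[W,3W]$ and $b-c=d$. The anchor's total trade is also at most $3W$ in absolute value.

We have $\mu\in[q^-,q^+]$. Indeed, if $q_1$ lies within the range of the other reports, then $\mu=q_1$ lies between $q^-$ and $q^+$. Otherwise $\mu$ equals $q^+$ or $q^-$, and $q^-\le q^+$ because there are at least three reports.

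The anchor's trade along the curve contributes nothing to the refund. Therefore
$$\begin{aligned}\rho_t&=q^+b-q^-c-\big(y^*(\mu)-F(x_{t-1})\big)\\&=\phi(z_{t-1},\mu)+(q^+-\mu)\,b+(\mu-q^-)\,c\\&\ge\phi(z_{t-1},\mu)+W(q^+-q^-).\end{aligned}$$
The function $p\mapsto\phi(z_{t-1},p)$ has derivative $x_{t-1}-x^*(p)$, so it is $W$-Lipschitz. This proves the inequality in part 2, and with it solvency. In a unanimous block, $q^-=\mu=q^+$ and the refund equals $\phi(z_{t-1},\mu)$.

For part 1, fix an arbitrageur with current belief $v$. Let $\underline q$ and $\overline q$ be the lowest and highest reports of everyone else.

**The anchor.** If she reports $q$, her utility in the block is
$$\begin{cases}2W(v-\overline q)+\phi(z(\overline q),v)-\phi(z(q),v)&\text{if she is }H,\\ 2W(\underline q-v)+\phi(z(\underline q),v)-\phi(z(q),v)&\text{if she is }L,\\ 0&\text{otherwise.}\end{cases}$$

As $H$, she buys only at prices of at least $\overline q$. As $L$, she sells only at prices of at most $\underline q$. If $v\in[\underline q,\overline q]$, no report gives positive utility, and the truth gives zero. If $v>\overline q$, only the first case can be positive, and $q=v$ maximizes it. The case $v<\underline q$ is symmetric.

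None of these expressions involves the history. So truthful reporting maximizes every term of her total utility.

**The other arbitrageurs.** Their reports do not affect later states, so it suffices to consider one block. Let $b,c,\mu$ be the values under one truthful report. Her truthful utility is $(v-\overline q)b$ if $v>\overline q$, it is $(\underline q-v)c$ if $v<\underline q$, and it is zero otherwise.

Suppose she submits any set of reports, and as a result buys $b'\ge0$ and sells $c'\ge0$. Let $\mu'$ be the resulting value of $\mu$. She pays at least $\overline q$ per unit bought and receives at most $\underline q$ per unit sold. So her utility is at most
$$(v-\overline q)\,b'+(\underline q-v)\,c'.$$

*Case 1: $v\in[\underline q,\overline q]$.* This bound is at most zero.

*Case 2: $v>\overline q$.* The bound is at most $(v-\overline q)(b'-c')$, so it suffices to show $b'-c'\le b$.

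- If she does not hold $H$, then $b'=0$.
- If she holds both $H$ and $L$, then $b'-c'\le W\le b$.
- If she holds only $H$, then $\mu'$ is the larger of $q_1$ and the lowest non-anchor report. Under truthful reporting, that lowest report belongs to another arbitrageur, and her own reports can only lower it. So $\mu'\le\mu$, and $b'=2W+x_{t-1}-x^*(\mu')\le b$.

*Case 3: $v<\underline q$.* The bound is at most $(\underline q-v)(c'-b')$, so it suffices to show $c'-b'\le c$.

- If she does not hold $L$, then $c'=0$.
- If she holds both $H$ and $L$, then $c'-b'\le W\le c$.
- If she holds only $L$, then the anchor is $H$ exactly when the anchor would be $H$ under truthful reporting. If the anchor is not $H$, then $c'=c=2W$. Otherwise $\mu'$ is the highest non-anchor report. So $\mu'\ge\mu$, and $c'=2W-x_{t-1}+x^*(\mu')\le c$.

All truthful utilities computed above are nonnegative, which gives IR. ∎

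### A.7 Proof of Theorem 3

Suppose such a mechanism exists. Let $x(\mathbf q)$ be the holding after block 1. Let $a_i(\mathbf q,\mathbf v)$ and $u_i(\mathbf q,\mathbf v)$ refer to block 2 with profile $\mathbf v$. By (2) and IR, both utilities vanish when $v_1=v_2$.

In a martingale on the open interval $I$, any belief $v_i$ can follow $q_i$ with positive probability. An arbitrageur can deviate in that event alone. So Fact 1 applies in block 2 after every $\mathbf q$.

**First step: a seat's own past report is irrelevant.** Apply Lemma 1 with $t=1$, $s=2$, and $j=i$. Changing $q_i$ changes $u_i$ by an amount that depends on $\mathbf v$ only through $v_i$. This amount is zero when $v_1=v_2$, so it is always zero. Thus $u_i$ does not depend on $q_i$.

A convex function has a unique subgradient outside a countable set. By Fubini's theorem, for any finite set of first profiles, $a_i$ does not depend on $q_i$ for almost every $\mathbf v$.

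Fix $p<p'$. By promptness, as $\mathbf v\to(p,p)$,
$$a_1(\mathbf q,\mathbf v)+a_2(\mathbf q,\mathbf v)\to x(\mathbf q)-x^*(p). \tag{6}$$
Take the alternating sum of (6) over the four profiles in $\{p,p'\}^2$. The left side vanishes for almost every $\mathbf v$, so
$$x(p,p)+x(p',p')=x(p,p')+x(p',p).$$
Since $x(p,p)=x^*(p)>x^*(p')=x(p',p')$, one of the two terms on the right is less than $x^*(p)$. After relabeling the seats, we may assume that $\Delta=x^*(p)-x(p,p')>0$.

**Second step: small disagreement forces trade.** For $\xi$ in the triangle $0<\xi_2<\xi_1<1$ and large integers $k$, put $\mathbf v^k=(p,p)+\xi/k$. Define
$$g(\xi)=\liminf_{k\to\infty}a_1\big((p,p),\mathbf v^k\big)=\liminf_{k\to\infty}\Big(-a_2\big((p,p),\mathbf v^k\big)\Big).$$
The two expressions agree by (6).

We have $a_1((p,p'),\mathbf v^k)\ge0$. This holds because $u_1$ is nonnegative and convex in $v_1$, it vanishes at $v_1=v_2$, and $v_1^k>v_2^k$. Then (6) gives
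$$-a_2\big((p,p'),\mathbf v^k\big)\ge\Delta-o(1).$$
For almost every $\xi$, the trade $a_2$ is the same after $(p,p)$ as after $(p,p')$, for all $k$. Hence $\Delta\le g\le Q$ almost everywhere.

**Third step: this trade runs a deficit.** Fix the first profile $(p,p)$ and drop it from the notation. By Fact 1,
$$u_1(\mathbf v)+u_2(\mathbf v)=\int_{v_2}^{v_1}\big(a_1(\ell,v_2)-a_2(v_1,\ell)\big)\,d\ell .$$
Solvency and the convexity of $F$ give $m_1+m_2\ge p(a_1+a_2)$. Therefore
$$u_1+u_2\le(v_1-p)\,a_1+(v_2-p)\,a_2 .$$

Set $\mathbf v=\mathbf v^k$ and multiply by $k$. By (6), the right side becomes $(\xi_1-\xi_2)a_1+o(1)$. The trades are bounded, so Fatou's lemma yields
$$\int_{\xi_2}^{\xi_1}\big(g(\ell,\xi_2)+g(\xi_1,\ell)\big)\,d\ell\le(\xi_1-\xi_2)\,g(\xi).$$

Let $g_0\in[\Delta,Q]$ be the essential infimum of $g$. By Fubini's theorem, the left side is at least $2g_0(\xi_1-\xi_2)$ for almost every $\xi$. So $g\ge2g_0$ almost everywhere, which is impossible because $0<g_0<\infty$. ∎
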